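# The Chernoff Bound Is the Threshold for Sparse Fractional K-Medians

Claude

*Autonomous unpublished manuscript*

## Abstract

Young's Lagrangian-relaxation algorithm for general (non-metric) k-medians with $n$ elements returns a fractional solution of size $(1+\epsilon)k$ that uses at most $\lceil k\ln(n+n/\epsilon)/h\rceil$ sites, where $h=1-(1+\ln(1+\epsilon))/(1+\epsilon)$. We show that for $\epsilon\ge1/\mathrm{polylog}\,n$ no polynomial-time algorithm improves even the leading constant, unless P = NP. This holds even if an integer solution with $k$ sites is promised and the distance may grow by any factor. The $\ln n$ threshold for set cover is the limiting case $\epsilon\to\infty$.

We also determine how many sites are needed in the worst case when time is unlimited and only a fractional solution of size $k$ is promised. For $k\ge2$, $\epsilon\le1$ and $\epsilon^2n/k\to\infty$, the answer is $(1+o(1))\ln(n\kappa)/\kappa$, where $\kappa=\Theta(\epsilon^2/k)$ is an explicit relative entropy. That many sites suffice with no increase in distance.

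## 1 Introduction

A k-medians instance has a set of *sites*, a set of $n$ *elements*, and a distance $\mathrm{dist}(s,e)\ge0$ for each site $s$ and element $e$. No triangle inequality is assumed. The task is to open $k$ sites so that the distances from the elements to their nearest open sites have a small sum.

**Fractional Solutions.** A *fractional solution* consists of numbers $0\le x(s,e)\le x(s)$ with $\sum_s x(s,e)\ge1$ for every $e$. Its *size* is $\sum_s x(s)$ and its *distance* is $\sum_{s,e}x(s,e)\,\mathrm{dist}(s,e)$. Its *support* is the number of sites with $x(s)>0$.

Size and support coincide for integer solutions, but in a fractional solution one can be traded against the other. The support is also a lower bound on the number of iterations of any algorithm that adds one site per iteration.

**Sparse Approximate Solutions.** For $\beta\ge1$ define
$$h(\beta)\doteq1-\frac{1+\ln\beta}{\beta}.$$
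This is the Chernoff exponent for a sum falling to $1/\beta$ times its mean. We have $h(1+\epsilon)\sim\epsilon^2/2$ as $\epsilon\to0$, and $h(\beta)\to1$ as $\beta\to\infty$.

Suppose some fractional solution has size $k$ and distance $D$. Young's algorithm [22, §4] then finds one of size $(1+\epsilon)k$, distance at most $(1+\epsilon)^2D$, and support at most $\lceil k\ln(n+n/\epsilon)/h(1+\epsilon)\rceil$. We ask how far this bound on the support can be lowered.

**Results.** Our main result is that the bound is optimal for polynomial-time algorithms, up to a factor $1+o(1)$, whenever $\epsilon\ge1/\mathrm{polylog}\,n$ and P ≠ NP (Lower Bound 1). Here $k$ is part of the input. The obstacle is purely computational: an exact solution with support $k$ exists, yet an efficient algorithm must use about $2k\ln(n)/\epsilon^2$ sites when $\epsilon$ is small.

We then consider what exists, allowing much smaller $\epsilon$. Define
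$$\mathrm{KL}(q,p)\doteq q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p},\qquad \kappa_p(\beta)\doteq\mathrm{KL}(p/\beta,\,p),\qquad\kappa\doteq\kappa_{1/k}(1+\epsilon).$$
For $k\ge2$, $\epsilon\le1$ and large $n\kappa$, the worst-case support is asymptotic to $\ln(n\kappa)/\kappa$ (Lower Bound 2 and Guarantee 1). For large $k$ we have $\kappa\sim h(1+\epsilon)/k$. So Young's factor outside the logarithm is correct, the $n/\epsilon$ inside it should be $\epsilon^2n/k$, and the loss in distance is unnecessary. Guarantee 1 is an existence statement, and we claim no running time for it. Figure 1 collects the bounds.

| bound | range | distance | support |
|---|---|---|---|
| algorithm of [22] | $\epsilon>0$ | $(1+\epsilon)^2D$ | $\lceil k\ln(n+n/\epsilon)/h(1+\epsilon)\rceil$ |
| NP-hard to beat (§2) | $\epsilon\ge(\ln n)^{-c}$ | any multiple of $D$ | $(1-\eta)\,k\ln(n)/h(1+\epsilon)$ |
| sometimes necessary (§3) | $k\ge2$, $\epsilon\le1$, $n\kappa$ large | any multiple of $D$ | $(1-\eta)\ln(n\kappa)/\kappa$ |
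| always sufficient (§4) | $k\ge2$, $\epsilon\le1$, $n\kappa$ large | $D$ | $(1+\eta)\ln(n\kappa)/\kappa$ |

Figure 1: Support of fractional solutions of size $(1+\epsilon)k$. The constants $\eta>0$ and $c$ are arbitrary.

**Method.** The hardness proof follows the outline of the set-cover reductions of Lund and Yannakakis [16], Feige [7] and Moshkovitz [17]. The new ingredient is a deterministic gadget that resists arbitrarily *weighted* covers at exactly the Chernoff rate. We build it from the splitting technique of Naor, Schulman and Srinivasan [18] and Nisan's generator [19].

For the upper bound we raise the pessimistic estimators of the Chernoff bound to a power slightly below one and minimize their sum. The power creates enough concavity that a minimizer has few fractional coordinates. Related eigenvalue counts are used in discrepancy minimization [13, 20].

**Previous Work.** For integer solutions, Young [22, 23] improved the trade-off of Lin and Vitter [14]. Chrobak et al. [5] removed the loss in distance, and Young [24] did so with $k(1+2\ln(n/k))$ sites. These solutions may have size far above $(1+\epsilon)k$.

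The best earlier hardness bound we know for our problem is $(1-\eta)k\ln n$. It follows from the set-cover threshold [6, 7, 17], because the sets used by a fractional cover form a cover. Lower Bound 1 is larger by the factor $1/h(1+\epsilon)$, which is about $6.5$ already at $\epsilon=1$. Feige's reduction has also been adapted to sparse regression [9] and maximum multi-coverage [2], which have different objectives.

Sparse strategies for zero-sum games go back to Althöfer [1] and Lipton and Young [15], and Freund [10] gave upper and lower bounds on the size of majority votes. The closest predecessor of §3 is the work of Klein and Young [12], whose use of random set systems we follow. They prove a support bound of order $k\log(n)/\epsilon^2$, with an unspecified constant, as long as this quantity is at most $n^{1/2-\Omega(1)}$. For additive error, which corresponds to constant $k$, discrepancy methods give support $O(\log(2+\epsilon^2n)/\epsilon^2)$ [11, 21]. Sections 3 and 4 give the sharp constant for every $k\ge2$ and for supports up to a small constant times $n$.

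## 2 Hardness of Sparse Fractional K-Medians

This section proves the main result. All distances here and in §3 are 0 or 1, and a site *covers* the elements at distance 0 from it. Site weights $x(s)$ extend to a solution of distance 0 exactly when every element is covered by total weight at least 1.

We use two estimates throughout the paper. Both are proved in the Appendix.

**Lemma 1** *Let $0<p\le1/2$ and $\beta>1$.*

1. *$p\,h(\beta)\le\kappa_p(\beta)\le\frac p{1-p}h(\beta)$.*
2. *Both $f=h$ and $f=\kappa_p$ are increasing and satisfy $f(\beta^a)\le a^2f(\beta)$ for $a\ge1$.*
3. *$\epsilon^2/16\le h(1+\epsilon)\le\epsilon^2/2$ for $0<\epsilon\le1$.*
4. *$1/h$ is convex on $(1,\infty)$.*

The second estimate says that no choice of weights does much better than the Chernoff bound for equal weights.

**Lemma 2** *Let $0<q<p\le1/2$. Let $B_1,\dots,B_t$ be independent 0/1 variables of mean $p$, and let $x_1,\dots,x_t\ge0$ be not all zero. With $I\doteq t\,\mathrm{KL}(q,p)$,*
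$$\Pr\Big[\sum_jx_jB_j<q\sum_jx_j\Big]\ge\frac1{52}\exp\big(-I-11\sqrt I\big).$$

**The gadget.** Fix integers $b,C\ge2$ and a power of two $d\ge2$. Let $N$ be large in terms of these, and write $\Lambda\doteq\ln N$.

Nisan's theorem [19] provides a generator that stretches a seed of $O(\log\ell\cdot\log(\ell W/\xi))$ bits to $\ell$ bits, in time polynomial in $\ell$ and the seed length. Using its output in place of uniform bits changes by at most $\xi$ the acceptance probability of any width-$W$ branching program that reads the bits once, in order. Figure 2 uses this generator to build the gadget.

> **input:** $N$.
> **output:** a list $U$ of functions $u:[N]\to[d]$.
>
> 1. Let $r:=\lceil\Lambda^{2/3}\rceil$, $R:=\lceil N^{C/r}\rceil$ and $M:=\lceil\Lambda^{2b+2}\rceil$.
> 2. Take Nisan's generator for width $R$ and error $1/R$. Read its output, row by row, as a table $A$ with rows $[R]$, columns $\{0,\dots,M-1\}$ and entries in $[d]$.
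> 3. For each seed, each prime $P\le M$, each non-decreasing map $f$ from the columns to $[r]$, and each $v\in[R]^r$, add to $U$ the function
> $$u(j)\doteq A\big(v_{f(j\bmod P)},\;j\bmod P\big).$$

Figure 2: The gadget. The map $f$ cuts the columns into $r$ blocks, and $v$ selects one row for each block.

Since $\ln R=\Theta(\Lambda^{1/3})$, the number $R$ exceeds every fixed power of $\Lambda$, and the seed has $O(\Lambda^{2/3})$ bits. Hence
$$|U|\le2^{O(\Lambda^{2/3})}\,M\,(M+1)^r\,2^rN^C\le N^{C+1},$$
and $U$ is built in polynomial time.

**Lemma 3** *Let $J\subseteq[N]$ with $|J|\le\Lambda^b$. Give each $j\in J$ a target $i_j\in[d]$ and a weight $x_j\in[0,1]$. Suppose that*
$$\sum_{j\in J:\;u(j)=i_j}x_j\ge1\qquad\text{for every }u\in U.\tag{1}$$
*Then $\beta\doteq(1+\Lambda^{-b})\sum_jx_j/d$ exceeds 1, and $|J|\ge(d-1)(C-1)\Lambda/h(\beta)$.*

**Proof:** Let $t=|J|$, $X=\sum_jx_j$, $p=1/d$ and $q=p/\beta$. Note that $1\le X\le t\le\Lambda^b$. We average (1) over a distribution on $U$ that does not depend on the weights.

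At most $t^2\log_2N$ primes divide a difference of two distinct members of $J$. There are more primes than that below $M$, so we can fix $P$ so that $J$ has distinct residues. Mark those $t$ columns and give them the corresponding targets. Let $t_0=\lceil t/r\rceil$. Mark further columns, with arbitrary targets, until exactly $rt_0\le M$ are marked. Fix $f$ so that every block has $t_0$ marked columns.

Say that a row *hits* a marked column if its entry there equals the target. Given a table, let $v_l$ be the first row that hits the fewest marked columns of block $l$.

Suppose first that the table is uniformly random. By symmetry, each marked column is hit by the selected row of its block with the same probability,
$$\mu\doteq E[\min(Z_1,\dots,Z_R)]/t_0,$$
where the $Z$'s are independent binomial variables with parameters $t_0$ and $p$.

For any one marked column, a read-once program can decide this event. It stores the hit counts of the current row and of the best row so far, whether each of these two rows hits the column, and whether the entry being read still agrees with its target. Its width is $O(t_0^2)\le R$. So for a random seed the event has probability at most $\mu+1/R$.

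Each seed, together with $P$, $f$ and the selected $v$, gives a member of $U$. Averaging (1) over seeds yields $(\mu+1/R)X\ge1$. Also $1/X-q\ge\Lambda^{-2b}/2>2/R$. Therefore
$$\mu>q+1/R.$$
Since $\mu\le p$, we get $q<p$, that is, $\beta>1$.

Let $\rho=\Pr[Z_1<qt_0]$. Then $\mu\le q+(1-\rho)^R\le q+\exp(-\rho R)$, so $\rho<\ln(R)/R$. Lemma 2 with equal weights now gives $t_0\kappa_p(\beta)\ge(1-o(1))\ln R$. Since $\kappa_p(\beta)\le1$,
$$t\,\kappa_p(\beta)\ge r(t_0-1)\kappa_p(\beta)\ge(1-o(1))\,r\ln R\ge(C-1)\Lambda.$$
Finally, $\kappa_p(\beta)\le h(\beta)/(d-1)$ by Lemma 1. □

**The reduction.** A *label cover* instance of size $N$ is a bipartite multigraph with at most $N$ edges, in which each edge $g$ carries a partial map $\pi_g:[N]\to[N]$. A labeling of the vertices satisfies $g$ if $\pi_g$ takes the label of its left endpoint to the label of its right endpoint. The *value* is the largest fraction of edges that one labeling satisfies. Dinur and Steurer [6, Corollary 1.4] show that, for every constant $b'$, it is NP-hard to distinguish value 1 from value at most $(\ln N)^{-b'}$.

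**Lower Bound 1** *Fix $\eta\in(0,1)$ and an integer $c\ge1$. Given $k$ and an instance with $n$ elements and distances in $\{0,1\}$, it is NP-hard to distinguish the following cases.*

- *Yes: some integer solution has size $k$ and distance 0.*
- *No: for every $\epsilon\ge(\ln n)^{-c}$, every fractional solution of distance 0 and size at most $(1+\epsilon)k$ has support at least $(1-\eta)\,k\ln(n)/h(1+\epsilon)$.*

**Proof:** Let $b=3c+3$. Choose $d$ and then $C$ so large that
$$\frac{d-1}d\cdot\frac{C-1}{C+2d+1}>1-\frac\eta2.\tag{2}$$
Start from label cover with $b'=3b$. We may assume that $N$ is large and that no vertex is isolated.

Make $\deg(a)$ *copies* of each left vertex $a$, and let $k$ be the total number of copies. A *link* is a pair $(a',g)$ in which $a'$ is a copy of the left endpoint of the edge $g$. A *test* is a sequence $\tau=((a_1,g_1),\dots,(a_d,g_d))$ of links whose edges have a common right endpoint. There are at most $N^{2d}$ tests.

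The sites are the pairs $(a',\sigma)$ of a copy and a label. The elements are the pairs $(\tau,u)$ of a test and a member of $U$. Site $(a',\sigma)$ covers $(\tau,u)$ if, for some $i$,
$$a'=a_i\quad\text{and}\quad u(\pi_{g_i}(\sigma))=i.$$
Duplicate elements until $n=N^{C+2d+1}$.

Suppose the value is 1. For each copy, open the site given by a satisfying labeling. In any test, the $d$ labels project to a single label $j$. So $(\tau,u)$ is covered by the open site of $a_{u(j)}$, and the Yes case holds.

Now suppose the value is at most $\Lambda^{-3b}$. Let $\epsilon\ge(\ln n)^{-c}$, and let $x$ have distance 0, size at most $(1+\epsilon)k$ and support $T$. We may assume $T\le k\ln(n)/h(1+\epsilon)$. By Lemma 1 this gives $T/k\le\Lambda^{2c+2}$.

Choose a random test as follows. Pick a right vertex with probability proportional to its degree, then $d$ independent uniform edges at that vertex, and then a uniform copy of the left endpoint of each edge. Each $a_i$ is uniform among the $k$ copies. Define the *list* of a copy by $\Sigma(a')\doteq\{\sigma:x(a',\sigma)>0\}$, and let
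$$T_\tau\doteq\sum_i|\Sigma(a_i)|,\qquad X_\tau\doteq\sum_i\sum_\sigma x(a_i,\sigma),\qquad J_i\doteq\pi_{g_i}(\Sigma(a_i)).$$
Then $E[T_\tau]=dT/k$ and $E[X_\tau]\le d(1+\epsilon)$. Call $\tau$ *good* if $T_\tau\le\Lambda^b$ and the sets $J_i$ are pairwise disjoint.

**Claim 1:** The probability $\xi$ that $\tau$ is not good is $O(\Lambda^{-c-1})$.

By the Markov bound, $\Pr[T_\tau>\Lambda^b]\le d\Lambda^{-c-1}$. To bound the chance of an intersection, consider a random labeling. Each left vertex picks a random copy and takes a random label from its list. Independently, each right vertex picks a random incident edge, a random copy of that edge's left endpoint, and a random label from that copy's list, and takes the projection of this label. A vertex whose choice is undefined takes any label.

For a uniformly random edge $g$, the choices at its two endpoints determine two links. These are distributed like any two given positions of a random test. If both lists have at most $\Lambda^b$ labels and their projections meet, then $g$ is satisfied with probability at least $\Lambda^{-2b}$. That situation therefore has probability at most $\Lambda^{2b}\Lambda^{-3b}=\Lambda^{-b}$. Summing over pairs of positions proves the claim.

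**Claim 2:** If $\tau$ is good, then $\beta_\tau\doteq(1+\Lambda^{-b})X_\tau/d$ exceeds 1, and $T_\tau\ge(d-1)(C-1)\Lambda/h(\beta_\tau)$.

Let $J=\bigcup_iJ_i$. Give each $j\in J_i$ the target $i$ and the weight
$$x_j=\min\Big\{1,\sum_{\sigma:\,\pi_{g_i}(\sigma)=j}x(a_i,\sigma)\Big\}.$$
Condition (1) holds because each element $(\tau,u)$ is covered by weight at least 1. Also $|J|\le T_\tau$ and $\sum_jx_j\le X_\tau$. The claim follows from Lemma 3, since $h$ is increasing.

Now average Claim 2 over good tests. The conditional mean of $\beta_\tau$ is at most $\bar\beta\doteq(1+\Lambda^{-b})(1+\epsilon)/(1-\xi)$. Since $1/h$ is convex and decreasing,
$$\frac{dT}{k(1-\xi)}\ge E[T_\tau\mid\tau\text{ good}]\ge\frac{(d-1)(C-1)\Lambda}{h(\bar\beta)}.$$
We have $\ln(1+\epsilon)=\Omega(\Lambda^{-c})$, so Claim 1 gives $\ln\bar\beta=(1+o(1))\ln(1+\epsilon)$, uniformly in $\epsilon$. By Lemma 1, $h(\bar\beta)\le(1+o(1))\,h(1+\epsilon)$. Substituting $\Lambda=\ln(n)/(C+2d+1)$ and using (2) gives the No case. □

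The Yes case has $D=0$, so allowing the distance to grow by any factor does not help an algorithm. In this range of $\epsilon$ we have $\ln(n+n/\epsilon)=(1+o(1))\ln n$, so Young's algorithm meets the bound.

The same instances give a lower bound for integer covering with large demands.

**Corollary 1** *Fix $\eta$ and $c$ as above, and an efficiently computable integer $a=a(n)$ with $1\le a\le(\ln n)^c$. Consider the problem of covering each of $n$ elements $a$ times with the fewest sets, where sets may be repeated. It is NP-hard to achieve a ratio below the $\beta>1$ defined by*
$$\beta-1-\ln\beta=(1-\eta)\ln(n)/a.$$

**Proof:** In the Yes case $ak$ sets suffice. Take any solution with fewer than $\beta ak$ sets and divide it by $a$. The result has size at most $\beta k$ and support below $\beta ak=(1-\eta)k\ln(n)/h(\beta)$. For large $n$ we have $\beta-1\ge\sqrt{2(1-\eta)\ln(n)/a}\ge(\ln n)^{-c}$, so the No case has no such solution. □

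For small $\gamma=\ln(n)/a$ this ratio is about $1+\sqrt{2\gamma}$. Chen, Harris and Srinivasan [4] give the lower bound $\max\{\gamma,1+\gamma/2\}$, with $\gamma$ defined from the largest column sum in place of $n$.

We do not know whether the sharp hardness result extends to polynomially small $\epsilon$.

## 3 Instances With No Sparse Solution

This section drops the promise of an integer solution and proves an unconditional bound. Here and in §4, $k\ge2$ and $0<\epsilon\le1$, and we write
$$p\doteq1/k,\qquad\beta\doteq1+\epsilon,\qquad L\doteq\ln(n\kappa).$$
By Lemma 1, $p\epsilon^2/16\le\kappa\le p\epsilon^2$.

We use the ε-net theorem in the following form [3]. Suppose that a family of events has at most $\Pi$ distinct traces on any $2n$ points, and that each event has probability more than $\rho\ge8/n$. Then $n$ independent samples miss some event of the family with probability at most $2\Pi\,2^{-\rho n/2}$.

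**Lower Bound 2** *For each $\eta\in(0,1)$ there is an $L_0$ such that the following holds whenever $k\ge2$, $0<\epsilon\le1$ and $L\ge L_0$. Some instance with $n$ elements has a fractional solution of size $k$ and distance 0, while every fractional solution of size at most $(1+\epsilon)k$ and distance 0 has support more than $(1-\eta)L/\kappa$.*

**Proof:** Let $T=\lfloor(1-\eta)L/\kappa\rfloor$, so that $pT\ge1$ for large $L$. Take $m=(1+\lceil L^2\rceil)T$ sites, and call a set of sites *large* if it has at least $pm$ members.

For each element independently, draw a set $B$ that contains each site independently with probability $p$. If $B$ is large, the sites of $B$ cover the element. Otherwise all sites cover it. The weights $x(s)=k/m$ always give size $k$ and distance 0.

Let $x\ne0$ be site weights of size at most $\beta k$ that vanish outside a set $S$ of $T$ sites. Write $x(B)=\sum_{s\in B}x(s)$, and let $\mathcal E_x$ be the event that $B$ is large and $x(B)<1$. It suffices to show that, with positive probability, every $\mathcal E_x$ contains one of the $n$ sampled sets. For large $L$ we have three facts.

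1. By Lemma 2 with $q=p/\beta$, we have $x(B)<1$ with probability at least $\frac1{52}\exp(-(1-\eta)L-11\sqrt L)$.
2. By the Chernoff bound, $|B\cap S|<pT-2\sqrt{pTL}$ with probability at most $\exp(-2L)$.
3. The variance of $|B\setminus S|$ is at least $L^2pT/2$. By the Berry–Esseen theorem, $|B\setminus S|\ge p(m-T)+2\sqrt{pTL}$ with probability at least $1/3$.

The first two events depend only on $B\cap S$, and the third depends only on $B\setminus S$. Hence $\Pr[\mathcal E_x]>\rho\doteq\exp(-(1-\eta/2)L)$ for large $L$.

For fixed $S$, each $\mathcal E_x$ is the intersection of one fixed event with a halfspace in $\mathbb R^S$. Halfspaces in $\mathbb R^S$ have VC dimension $T+1$, so Sauer's lemma gives
$$\Pi\le\binom mT\Big(\frac{6n}{T+1}\Big)^{T+1}.$$
Since $n/(T+1)\le\exp(L)$, we get $\ln\Pi=O(TL)=O(L^2/\kappa)$. On the other hand, $\rho n=\exp(\eta L/2)/\kappa$. For large $L$ the failure probability in the ε-net theorem is therefore below 1. □

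## 4 Sparse Solutions With No Loss in Distance

This section shows that Lower Bound 2 is asymptotically exact. Sampling with a union bound, as in [22], needs each element to fail with probability less than $1/n$. We tolerate failure probability about $1/(n\kappa)$ and impose the coverage constraints outright. The next lemma bounds what this costs.

**Lemma 4** *Let $0<\alpha<1$. Let $\Phi$ be a finite sum of functions on $[0,1]^\Omega$ of the form*
$$\phi(z)=c\prod_{\omega\in\Omega}\big(1+(a_\omega-1)z_\omega\big)^\alpha,\qquad c>0,\quad a_\omega>0,$$
*at least one of which has $a_\omega\ne1$ for all $\omega$. Let $z$ minimize $\Phi$ over $[0,1]^\Omega$ subject to finitely many further linear constraints, of which $t$ are tight at $z$. Then at most $t/(1-\alpha)$ coordinates of $z$ lie strictly between 0 and 1.*

**Proof:** Suppose there are $m$ such coordinates, and hold the others fixed. Let $g_\phi=\nabla\ln\phi(z)$ and $G=\sum_\phi\phi(z)\,g_\phi g_\phi^{\mathsf T}$. Let $\Delta$ be the diagonal part of $G$; its diagonal entries are positive. The Hessian of $\ln\phi$ is diagonal, with entries $-g_{\phi,\omega}^2/\alpha$. So the Hessian of $\Phi$ is $G-\Delta/\alpha$.

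The matrix $\Delta^{-1/2}G\Delta^{-1/2}$ is positive semidefinite with trace $m$, so at most $\alpha m$ of its eigenvalues are $1/\alpha$ or more. The Hessian is therefore negative definite on a subspace of dimension at least $(1-\alpha)m$.

If $(1-\alpha)m>t$, some non-zero direction in this subspace preserves every tight constraint. Small steps both ways along it are feasible, and one of them decreases $\Phi$. This contradicts the choice of $z$. □

**Guarantee 1** *For each $\eta>0$ there is an $L_0$ such that the following holds whenever $k\ge2$, $0<\epsilon\le1$ and $L\ge L_0$. If an instance with $n$ elements has a fractional solution $x^*$ of size $k$ and distance $D$, then it has one of size $(1+\epsilon)k$, distance at most $D$, and support at most $(1+\eta)L/\kappa$.*

**Proof:** Fix $\gamma\in(0,1/4]$ so small that $\alpha\doteq1-2\gamma$ satisfies $\alpha^{-3}\le1+\eta/2$. Define
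$$\zeta\doteq\frac\gamma2\exp(-1-2/\gamma),\qquad T\doteq\frac L{\alpha^3\kappa},\qquad w\doteq\frac{\beta k}T\le\frac{2\epsilon^2}L.$$
We may assume that $\sum_sx^*(s,e)=1$ for every $e$.

**Pieces and levels.** Put the uniform distribution on the points $(s,y)$ with $0<y\le x^*(s)$. For an element $e$, list the sites with $x^*(s,e)>0$ as $s_1,\dots,s_m$ in order of distance, and let $\theta_i=\sum_{j\le i}x^*(s_j,e)$. A point $(s_i,y)$ with $y\le x^*(s_i,e)$ has *rank* $\theta_{i-1}+y$ for $e$. Other points have no rank for $e$. For $\theta\in[0,1]$, the set $F_e(\theta)$ of points of rank at most $\theta$ has probability $p\theta$.

Cut the space into a finite set $\Omega$ of *pieces*, each belonging to one site and having probability at most $1/T$. Do this so that, for every $e$ and every $\theta\in\{\zeta,1-\zeta,\theta_1,\dots,\theta_m\}$, the set $F_e(\theta)$ is a union of pieces.

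Let $z\in[0,1]^\Omega$ have sum $T$, and write $z(F)$ for its sum over the pieces in $F$. Give each piece $\omega$ the weight $wz_\omega$, and let $x(s)$ be the total weight of the pieces of $s$. Then $x$ has size $\beta k$. Define $Y_e(\theta)\doteq w\,z(F_e(\theta))$. At the starting point $z^0_\omega\doteq T\Pr[\omega]$ we have $Y_e(\theta)=\beta\theta$.

If $Y_e(1)\ge1$, assign $e$ to $s_1,s_2,\dots$ in order, as far as the weights $x(s_i)$ allow. The amount assigned beyond $s_i$ is at most $(1-Y_e(\theta_i))^+$, whereas under $x^*$ it is $1-\theta_i$. For $i<m$, call $(e,\theta_i)$ a *level*, and give it the *gap* $g=\mathrm{dist}(s_{i+1},e)-\mathrm{dist}(s_i,e)$. The new distance is at most $D$ provided that
$$\sum_{\text{levels}}g\,(1-Y_e(\theta))^+\le\sum_{\text{levels}}g\,(1-\theta).\tag{3}$$

**The constraints.** Call a level *low* if $\theta\le\zeta$, *high* if $\theta\ge1-\zeta$, and *middle* otherwise. Define the affine function
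$$\Gamma(z)\doteq\sum_{\text{low}}g\,(1-Y_e(\theta))+\sum_{\text{high}}g\,\frac{Y_e(1)-Y_e(\theta)}\beta.$$
Let $Q$ be the set of $z\in[0,1]^\Omega$ that have sum $T$, satisfy $\Gamma(z)=\Gamma(z^0)$, and satisfy for every $e$
$$Y_e(1)\ge1+\gamma\epsilon,\qquad Y_e(\zeta)\le\gamma,\qquad Y_e(1)-Y_e(1-\zeta)\le\gamma.\tag{4}$$
The polytope $Q$ contains $z^0$.

**Claim 1:** Every $z\in Q$ satisfies (3) restricted to the low and high levels.

At a low level $Y_e(\theta)\le1$, so $(1-Y_e(\theta))^+=1-Y_e(\theta)$. At a high level, $W=Y_e(1)-Y_e(\theta)$ lies in $[0,\gamma]$, so
$$1-Y_e(\theta)\le W-\gamma\epsilon\le(1-\epsilon)W\le W/\beta.$$
The restricted left side of (3) is thus at most $\Gamma(z)=\Gamma(z^0)$. In $\Gamma(z^0)$, a low level contributes $g(1-\beta\theta)$ and a high level contributes $g(1-\theta)$. This proves the claim.

**The estimators.** Let $F$ be a union of pieces with probability $\pi\in(0,1)$. Let $y$ be a threshold for $w\,z(F)$ such that $\sigma\doteq py/\beta$ lies in $(0,1)$. Put $a_\omega=\sigma/\pi$ on $F$ and $a_\omega=(1-\sigma)/(1-\pi)$ off $F$. Define
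$$\phi_{F,y}(z)\doteq\Big[\exp(-T\,\mathrm{KL}(\sigma,\pi))\prod_\omega\big(1+(a_\omega-1)z_\omega\big)\Big]^\alpha.$$
Since $\sum_\omega(a_\omega-1)z^0_\omega=0$, the product is at most 1 at $z^0$. Hence
$$\phi_{F,y}(z^0)\le\exp(-\alpha T\,\mathrm{KL}(\sigma,\pi)).\tag{5}$$
Since $1+(a-1)t\ge a^t$ for $t\in[0,1]$, every $z\in Q$ satisfies
$$\ln\phi_{F,y}(z)\ge\alpha\lambda\,\frac{y-w\,z(F)}w,\qquad\text{where }\lambda\doteq\ln\frac{\pi(1-\sigma)}{\sigma(1-\pi)}.\tag{6}$$

Each of the $3n$ constraints in (4) compares some $w\,z(F)$ with some $y$, so it has an estimator. By (6), that estimator is at least 1 when the constraint is tight.

**Claim 2:** Each of these $3n$ estimators is at most $\exp(-L)$ at $z^0$.

By (5) it suffices to show that $\mathrm{KL}(\sigma,\pi)\ge\alpha^2\kappa$. For the first constraint in (4), $\pi=p$ and $\pi/\sigma=\beta/(1+\gamma\epsilon)\ge\beta^\alpha$, because $\epsilon\le2\ln\beta$. Lemma 1 then gives the bound. For the other two constraints, $\pi=\zeta p$ and $\sigma\ge\gamma p/2$, so
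$$\mathrm{KL}(\sigma,\pi)\ge\sigma(\ln(\sigma/\pi)-1)\ge p\ge\kappa.$$

Next give each middle level $(e,\theta)$ the estimator $\psi\doteq\phi_{F,y}$ with $F=F_e(\theta)$ and $y=\theta(1+\zeta\epsilon)$. Note that $\theta+\zeta^2\epsilon\le y\le1$.

**Claim 3:** We have $\psi(z^0)\le\exp(-\zeta L/2)$. Also, if $L\ge16$, every $z\in Q$ satisfies
$$(1-Y_e(\theta))^+\le1-\theta-\zeta^2\epsilon+\epsilon\,\psi(z).$$

Here $\pi=p\theta$ and again $\pi/\sigma\ge\beta^\alpha$. By Lemma 1, $\mathrm{KL}(\sigma,\pi)\ge p\theta\alpha^2h(\beta)\ge\zeta\alpha^2\kappa/2$, and (5) gives the first statement. For the second, $\alpha\lambda\ge\alpha^2\ln\beta\ge\epsilon/8$. Since $\psi\ge\max\{0,\ln\psi\}$, inequality (6) gives
$$(y-Y_e(\theta))^+\le(8w/\epsilon)\,\psi(z)\le\epsilon\,\psi(z).$$
The claim follows from $(1-Y_e(\theta))^+\le1-y+(y-Y_e(\theta))^+$.

**The solution.** Let $\bar\psi$ be the average of the middle-level estimators, weighted by their gaps. Take $\bar\psi=0$ if these gaps sum to zero. Define
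$$\Phi\doteq\kappa\sum\phi+\exp(\zeta L/2)\,\bar\psi,$$
where the sum runs over the $3n$ estimators of (4). By Claims 2 and 3, $\Phi(z^0)\le3n\kappa\exp(-L)+1=4$. Let $z$ minimize $\Phi$ over $Q$.

For large $L$ we have $\bar\psi(z)\le4\exp(-\zeta L/2)\le\zeta^2$. By Claim 3, inequality (3) then holds when restricted to the middle levels. Together with Claim 1, this shows that the distance is at most $D$.

Since $\Phi(z)\le4$, at most $4/\kappa$ of the constraints (4) are tight at $z$. There are also two equations. By Lemma 4, at most $(4/\kappa+2)/(2\gamma)\le3/(\gamma\kappa)$ coordinates of $z$ are fractional. At most $T$ coordinates equal 1. The support is therefore at most $(L/\alpha^3+3/\gamma)/\kappa$, which is at most $(1+\eta)L/\kappa$ for large $L$. □

## Appendix

**Proof of Lemma 1.** For part 1, let $q=p/\beta$ and compare
$$\mathrm{KL}(q,p)=\int_q^p\frac{y-q}{y(1-y)}\,dy\qquad\text{with}\qquad p\,h(\beta)=\int_q^p\frac{y-q}y\,dy.$$

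For part 2, write $\ell=\ln\beta$. The derivatives of $h$ and $\kappa_p$ with respect to $\ell$ are
$$\ell\exp(-\ell)\qquad\text{and}\qquad p\exp(-\ell)\Big(\ell+\ln\frac{1-p\exp(-\ell)}{1-p}\Big).$$
Both are positive. The expression in parentheses is concave and vanishes at 0, so each derivative divided by $\ell$ is non-increasing. Integrating gives $f(\beta^a)\le a^2f(\beta)$.

For part 3, use $h=\int_0^\ell y\exp(-y)\,dy$, where $\epsilon/2\le\ell\le\epsilon$ and $1/2\le\exp(-y)\le1$.

For part 4 we need $hh''\le2(h')^2$, where $h'=\ell/\beta^2$ and $h''=(1-2\ell)/\beta^3$. This is clear if $\ell\ge1/2$. Otherwise $\beta<4$, and $hh''\le\ell^2/(2\beta^3)\le2\ell^2/\beta^4$. □

**Proof of Lemma 2.** We use Feige's inequality [8]: if $X$ is a sum of independent non-negative random variables, each of mean at most 1, then $\Pr[X<E[X]+1]\ge1/13$.

Let $\mathcal E$ be the event in the lemma, and let $x_1$ be the largest weight. First give the $B_j$ mean $q$ instead of $p$. With probability at least $1/2$ we have $B_1=0$. Independently, Feige's inequality applied to $\sum_{j\ge2}x_jB_j/(qx_1)$ shows that $\sum_{j\ge2}x_jB_j<q\sum_{j\ge1}x_j$ with probability at least $1/13$. So $\Pr_q[\mathcal E]\ge1/26$.

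Let $\mathcal L(B)=\ln(\Pr_q[B]/\Pr_p[B])$ and $\lambda=\ln\frac{p(1-q)}{q(1-p)}$. Under $\Pr_q$, the variable $\mathcal L$ has mean $I$ and variance $tq(1-q)\lambda^2$.

To bound this variance, let $p_y=p/(p+(1-p)\exp(y))$. It falls from $p$ to $q$ as $y$ runs from 0 to $\lambda$. Differentiating $\mathrm{KL}(p_y,p)$ and using $p\le1/2$ gives
$$\mathrm{KL}(q,p)=\int_0^\lambda y\,p_y(1-p_y)\,dy\ge q(1-q)\lambda^2/2.$$
So the variance is at most $2I$. By Chebyshev's inequality, $\Pr_q[\mathcal L>I+11\sqrt I]\le2/121<1/52$.

Thus the outcomes in $\mathcal E$ with $\mathcal L\le I+11\sqrt I$ have total probability at least $1/52$ under $\Pr_q$. Each of them is at least $\exp(-I-11\sqrt I)$ times as likely under $\Pr_p$. □
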